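# Pseudomonotone split models cannot beat convex regularization in Gaussian compressed sensing of i.i.d. signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the smallest mean squared error that a pseudomonotone split variational inequality can guarantee in compressed sensing. The matrix is Gaussian with proportional dimensions, the noise is Gaussian or zero, and the signal has bounded i.i.d. entries. A model consists of a closed convex set and a pseudomonotone operator, which act on the signal and the residual and are chosen before the data. The operator is a locally Lipschitz map plus an everywhere defined maximal monotone operator. The optimal error is given by a scalar equation, and least squares with a separable convex penalty approaches it. For sparse signals whose nonzero entries have an even density, no such model passes the Donoho–Tanner threshold of $\ell_1$ minimization, whereas a quasimonotone model does. The proof rests on a Gaussian comparison theorem that needs neither an objective function nor monotonicity, and on a Ramsey-type lemma that extracts monotonicity from quasimonotonicity.

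**Keywords:** pseudomonotone operator; split equilibrium problem; hierarchical fixed point; compressed sensing; Gaussian comparison

**Mathematics Subject Classification:** 47H05, 47J20, 60G15, 94A12

## 1. Introduction

Let $C$ be a closed convex subset of a Euclidean space and $T$ a set-valued operator. The variational inequality $\mathrm{VI}(T,C)$ asks for $w\in C$ and $w^*\in Tw$ such that
$$\langle w^*,w'-w\rangle\ge0\quad\text{for all }w'\in C. \tag{1.1}$$
If $T$ is a subdifferential, this is convex minimization. If $T=I-U$ and $C=\mathrm{Fix}(S)$ with $U,S$ nonexpansive, it is the hierarchical fixed point problem [3]. Equilibrium problems [2] take this form when $T$ is the subdifferential of the bifunction in its second variable. Much of the theory extends to the pseudomonotone operators of Karamardian [4].

Compressed sensing is a standard application of these problems. One observes
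$$y=Dx+\sigma\sqrt N\,\eta,\qquad \sigma\ge0. \tag{1.2}$$
Here $D\in\mathbb R^{M\times N}$ and $\eta\in\mathbb R^M$ have standard Gaussian entries, the entries of $x$ have a common law $\mu$ on $[-1,1]$, and all entries are independent. Batra et al. [1] proposed a viscosity method for a split generalized mixed equilibrium problem combined with fixed point and hierarchical constraints. Their experiment on (1.2) specializes this structure to an $\ell_1$ ball. This raises the question of whether the general structure could recover signals better.

To make the question precise, call $(T,C)$ a **model** if

- $C\subset\mathbb R^N\times\mathbb R^M$ is nonempty, closed and convex;
- $T=F+A$, where $F$ is locally Lipschitz and $A$ is maximal monotone, both defined on all of $\mathbb R^N\times\mathbb R^M$;
- $T$ is pseudomonotone on $C$.

A model may depend on $N,M,\mu,\sigma$, but not on $D,x,\eta$. The data enter through the split constraint:
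$$L=\{(v,q):q=Dv-y\},\qquad \mathrm{Sol}(T,C)=\{v:(v,Dv-y)\text{ solves }\mathrm{VI}(T,C\cap L)\}. \tag{1.3}$$

Donoho and Tanner [5] found the threshold at which $\ell_1$ minimization recovers sparse signals; see also [6]. It exceeds the information-theoretic threshold [7]. General convex programs are analysed through Gordon's comparison [8] and its convex form [9, 10], which compare optimal values. The closest result to ours is due to Celentano and Montanari [11]. They used message passing to prove a lower bound for least squares with convex penalties, under a "bounded width" condition on the penalties. Panahi [12] compared zeros of Gaussian fields in the study of training dynamics, and Asgari, Montanari and Saeed [13] applied the Kac–Rice formula to empirical risk minimization.

A pseudomonotone model has in general no optimal value and no nonexpansive resolvent, and pseudomonotonicity is not preserved by Tikhonov regularization. We nevertheless find the exact optimum. For independent $X\sim\mu$ and $Z\sim N(0,1)$, and $\alpha>0$, put
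$$R(\tau)=\inf\{\mathbb E(f(X+\tau Z)-X)^2:\ f:\mathbb R\to\mathbb R\text{ nonexpansive}\}, \tag{1.4}$$
$$\tau_*=\sup\{\tau>0:\alpha\tau^2<\sigma^2+R(\tau)\},\qquad \mathcal E_*=\alpha\tau_*^2-\sigma^2, \tag{1.5}$$
with $\sup\emptyset=0$. Formula (1.5) has the form of the convex bound in [11].

**Remark 1.1.** *The contributions are as follows.*

1) If $M/N\to\alpha$, then $\mathcal E_*$ is the optimal asymptotic mean squared error over all models, where a model with several solutions is judged by the worst one (Theorem 3.1).
2) The law of the solutions with nonzero multiplier of a noisy quasimonotone split problem is dominated by that of Gordon's auxiliary equations, up to an explicit weight (Theorem 3.2).
3) For sparse signals with an even amplitude density, the Donoho–Tanner threshold is optimal over all models (Theorem 4.1). This fails if "pseudomonotone" is weakened to "quasimonotone" (Example 5.2).

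Section 2 contains the lemmas and Section 3 the main theorem. Section 4 treats sparse signals, and Section 5 gives examples.

## 2. Preliminaries

We write $n=N+M$, $w=(v,q)$, $w^*=(a,b)$ and $\hat b=b/\|b\|$. The normal cone of $C$ is $N_C$, and $\varphi$ is the standard Gaussian density in any dimension. Basic facts on maximal monotone operators are taken from [14].

**Definition 2.1.** *A set of pairs $(w,w^*)$ is pseudomonotone if, for any two of its elements, $\langle w^*,w'-w\rangle\ge0$ implies $\langle w'^*,w'-w\rangle\ge0$. It is quasimonotone if*
$$\min\{\langle w^*,w'-w\rangle,\ \langle w'^*,w-w'\rangle\}\le0. \tag{2.1}$$
*An operator has these properties on $C$ if its graph over $C$ does.*

Monotone sets are pseudomonotone, and pseudomonotone sets are quasimonotone. The operator of a model is upper semicontinuous with nonempty compact convex values, so the following standard lemma applies.

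**Lemma 2.2.** [15] *Let $(T,C)$ be a model and $K\subset C$ closed and convex. A point $w\in K$ solves $\mathrm{VI}(T,K)$ if and only if $\langle w'^*,w'-w\rangle\ge0$ for all $w'\in K$ and $w'^*\in Tw'$. The solution set is closed and convex. It is nonempty if $K$ is nonempty and compact.*

**Definition 2.3.** *A quasimonotone set $G$ of points $(w,w^*)=(v,q,a,b)$ with $b\ne0$ is admissible if*

1) *$G$ is the image of an open set $O\subset\mathbb R^n$ under an injective locally Lipschitz map $\omega\mapsto(w(\omega),w^*(\omega))$;*
2) *for each $(w,w^*)\in G$, the set $\{\lambda>0:(w,\lambda w^*)\in G\}$ is an interval.*

**Lemma 2.4.** *For every model and every $\delta\ge0$, the following set is admissible:*
$$G_\delta=\{(v,q+\delta\hat b,a,b):(a,b)\in(T+N_C)(v,q),\ b\ne0\}.$$

*Proof.* Adding normal vectors can only decrease the two inner products in (2.1). The same holds for the shift by $\delta\hat b$, since $\langle b,\hat b'-\hat b\rangle\le0$. The operator $A+N_C$ is maximal monotone; let $J$ be its resolvent. The map $\omega\mapsto(J\omega,F(J\omega)+\omega-J\omega)$ is a locally Lipschitz bijection onto the graph of $T+N_C$. Restrict it to the open set $\{b\neq0\}$ and compose with the shift. Property 2) holds because $T+N_C$ has convex values. □

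The next lemma adapts the first-order criterion for quasimonotonicity [16]. A dot denotes the derivative in a direction $\dot\omega$.

**Lemma 2.5.** *Let the parametrization of an admissible set be differentiable at $\omega$. Suppose that the functional $\ell(\dot\omega)=\langle w^*,\dot w\rangle$ is not identically zero. Then $\ell(\dot\omega)=0$ implies $\langle\dot w^*,\dot w\rangle\ge0$.*

*Proof.* Choose $d$ with $\ell(d)=1$. Put $\omega_-=\omega-r\dot\omega$ and $\omega_+=\omega+r\dot\omega+r\beta d$. As $r\downarrow0$,
$$\langle w^*(\omega),w(\omega_+)-w(\omega_-)\rangle=r\beta+o(r)$$
uniformly for $|\beta|\le1$. By continuity, the left side vanishes for some $\beta=\beta(r)\to0$. For this pair of points, both inner products in (2.1) equal $-2r^2\langle\dot w^*,\dot w\rangle+o(r^2)$. □

We need the Kac–Rice formula [17] for Lipschitz fields.

**Lemma 2.6.** *Let $\Phi(\omega,g)=m(\omega)+B(\omega)g\in\mathbb R^n$. Here $g$ is a standard Gaussian vector, $m,B$ are locally Lipschitz on an open set $O\subset\mathbb R^n$, and $B(\omega)$ has rank $n$. Let $\varrho_\omega$ be the density of $\Phi(\omega,g)$ at $0$. For Borel $f\ge0$,*
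$$\mathbb E\sum_{\omega:\Phi(\omega,g)=0}f(\omega,g)=\int_O\varrho_\omega\,\mathbb E\big[f\,|\det\partial_\omega\Phi|\ \big|\ \Phi(\omega,g)=0\big]\,d\omega .$$

*Proof.* Partition $O$ into Borel sets on each of which a fixed $n\times n$ submatrix $B_1$ is invertible. Write $Bg=B_1g_1+B_2g_2$. The equation becomes $g_1=H(\omega):=-B_1^{-1}(m+B_2g_2)$. For fixed $g_2$, the map $H$ is locally Lipschitz and $H'=-B_1^{-1}\partial_\omega\Phi$ almost everywhere. By the area formula [18], the contribution of such a set is
$$\iint f\,|\det\partial_\omega\Phi|\,|\det B_1|^{-1}\varphi(H(\omega))\varphi(g_2)\,dg_2\,d\omega ,$$
which is the asserted expression. □

The following lemma is our substitute for monotonicity. Its mechanism is the stability of Hilbert space [19], in the quantitative form known from triangular truncation [20].

**Lemma 2.7.** *For each $\epsilon>0$ there is an integer $m$ with the following property in every dimension. Let $v_i,p_i$ $(1\le i\le m)$ lie in the unit ball, and put $g_{ij}=\langle p_i,v_j-v_i\rangle$. If $\min\{g_{ij},g_{ji}\}\le\epsilon$ for all $i\neq j$, then*
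$$\langle p_i-p_j,v_i-v_j\rangle\ge-3\epsilon\quad\text{for some }i\ne j.$$

*Proof.* Choose $k$ such that $H_k=\sum_{d\le k}1/d>1+2\pi/\epsilon$, and let $m=2^{k-1}$. If the conclusion fails, then $g_{ij}+g_{ji}>3\epsilon$, and hence $|g_{ij}-g_{ji}|>\epsilon$, for all $i\neq j$. A tournament on $2^{k-1}$ vertices contains a transitive one on $k$ vertices. After relabelling, $g_{ij}-g_{ji}>\epsilon$ for $1\le i<j\le k$.

Now $g_{ij}$ is the inner product of $(p_i,-\langle p_i,v_i\rangle)$ and $(v_j,1)$, and both have norm at most $\sqrt2$. The matrix $(1/(j-i))_{i\ne j}$ has norm at most $\pi$ by Hilbert's inequality [21]. Hence
$$\epsilon k(H_k-1)\le\sum_{i\ne j\le k}\frac{g_{ij}}{j-i}\le2\pi k,$$
a contradiction. □

**Lemma 2.8.** *Suppose $\mu$ is not a point mass, and put $Y=X+\tau Z$.*

1) *The infimum (1.4) is attained by a nondecreasing $f$ with values in $[-1,1]$, and $\mathbb E[Zf(Y)]\le R(\tau)/\tau$.*
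2) *$R(\tau)/\tau^2$ is strictly decreasing. Thus $\alpha\tau^2-\sigma^2<R(\tau)$ for $0<\tau<\tau_*$, and $\alpha\tau^2-\sigma^2>R(\tau)$ for $\tau>\tau_*$.*

*Proof.* Truncation and the Arzelà–Ascoli theorem give a minimizer $f$ with values in $[-1,1]$. The function $m(r)=\mathbb E[X\mid Y=r]$ is nondecreasing, since $m'(r)=\mathrm{Var}(X\mid Y=r)/\tau^2$. The function
$$r\mapsto\sup_{r'}\big[\min\{f(r'),m(r')\}-(r'-r)_+\big]$$
is nondecreasing and nonexpansive, and it lies between $f$ and $m$. It is therefore also a minimizer, and we rename it $f$. For $0\le\lambda\le1$ the map $(1+\lambda)f-\lambda I$ is nonexpansive. Differentiating its risk at $\lambda=0$ gives $\mathbb E[(f(Y)-X)(Y-f(Y))]\le0$. This is the inequality in 1).

Write $f=(I+B)^{-1}$ with $B$ maximal monotone. For $\lambda>1$ put $f_\lambda=(I+\lambda B)^{-1}$, $k=f(Y)-X$ and $k_\lambda=f_\lambda(X+\lambda\tau Z)-X$. Monotonicity of $B$ gives $(k-k_\lambda/\lambda)(k_\lambda-k)\ge0$, so $|k_\lambda|\le\lambda|k|$. Both $f$ and $f_\lambda$ have range $\mathrm{dom}\,B$, so they have the same finite limit $r_0$ at $+\infty$. The inequality is therefore strict when $X\ne r_0$ and $Z$ is large enough. Hence $R(\lambda\tau)<\lambda^2R(\tau)$. □

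## 3. Main result

**Theorem 3.1.** *Let $\mu$ be a probability measure on $[-1,1]$ that is not a point mass. Let $\sigma\ge0$ and $\alpha>0$, and let the data follow (1.2).*

1) *For each $\theta<\mathcal E_*$ there are $c>0$ and $N_0$, depending only on $\mu,\sigma,\alpha,\theta$, such that for $N\ge N_0$, $M\le\alpha N$ and every model,*
$$\mathbb P\big(\emptyset\ne\mathrm{Sol}(T,C)\subset\{v:\|v-x\|^2<\theta N\}\big)\le e^{-cN}. \tag{3.1}$$
2) *For each $\theta>\mathcal E_*$ there is a strongly convex $\phi:\mathbb R\to\mathbb R$ with Lipschitz derivative that has the following property. If $M/N\to\alpha$, the minimizer $v$ of $\frac12\|Dv-y\|^2+N\sum_i\phi(v_i)$ satisfies $\|v-x\|^2<\theta N$ with probability tending to one.*

The estimator in 2) is the model $T(v,q)=(N(\phi'(v_i))_i,\,q)$, $C=\mathbb R^n$. The proof uses two results of independent interest, which we establish first.

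Fix $x\in\mathbb R^N$ and $s>0$. For a point $(v,q,a,b)$ with $b\ne0$, write
$$h=v-x,\qquad \bar h=(h,s)\in\mathbb R^{N+1},\qquad t=\|\bar h\|.$$
With $\bar D=[D,-\eta]$, the **primary equations** are
$$a=-D^{\mathsf T}b,\qquad q=\bar D\bar h. \tag{P}$$
Let $\bar z=(z,z_0)\in\mathbb R^{N+1}$ and $e\in\mathbb R^M$ be independent standard Gaussian vectors. Put $\xi=\langle e,\hat b\rangle$ and $\zeta=\langle\bar z,\bar h\rangle/t$. The **auxiliary equations** are
$$a=\|b\|(z-\xi h/t),\qquad q=t(e-\zeta\hat b),\qquad \xi>0,\quad\zeta>0. \tag{A}$$
For a convex objective, these are the stationarity conditions of Gordon's auxiliary problem [8, 10].

**Theorem 3.2.** *Let $G$ be admissible. Almost surely (A) has at most one solution in $G$. For every Borel set $E\subset G$,*
$$\mathbb P\big(\text{(P) has a solution in }E\big)\le\sqrt{2\pi}\;\mathbb E\big[(\xi+\zeta)\mathbf 1\{\text{(A) has a solution in }E\}\big]. \tag{3.2}$$

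*Proof.* We apply Lemma 2.6 to the fields
$$\Phi_P=(a+D^{\mathsf T}b,\ q-\bar D\bar h),\qquad \Phi_A=\big(a-\|b\|z+\langle e,b\rangle h/t,\ \ q-te+\langle\bar z,\bar h\rangle\hat b\big),$$
regarded as functions of $\omega\in O$. Put $k=\bar h/t$, and let $\Pi:\mathbb R^{N+1}\to\mathbb R^N$ delete the last coordinate.

**Claim 1:** The two fields have a common form.

At a fixed $\omega$, decompose
$$\bar D=D_0+D_\perp,\qquad D_0=\gamma\,\hat bk^{\mathsf T}-\hat bz_\perp^{\mathsf T}+e_\perp k^{\mathsf T}.$$
Here $\gamma\in\mathbb R$, $z_\perp\in k^\perp$, $e_\perp\in\hat b^\perp$ and $D_\perp:k^\perp\to\hat b^\perp$ are independent and standard Gaussian. For (A), write $\bar z=\zeta k+z_\perp$, $e=\xi\hat b+e_\perp$ and $\gamma=\xi-\zeta$. The same formula then gives $D_0=ek^{\mathsf T}-\hat b\bar z^{\mathsf T}$. Both fields equal $(a,q)+\Lambda(\gamma,z_\perp,e_\perp)$, where
$$\Lambda(\gamma,z_\perp,e_\perp)=\big(\|b\|\,\Pi(\gamma k-z_\perp),\ -t(\gamma\hat b+e_\perp)\big).$$
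Since $s>0$, the map $\Pi$ is injective on $k^\perp$, so $\Lambda$ is a linear isomorphism. Thus the rank condition of Lemma 2.6 holds. Moreover, the vanishing of either field prescribes the same value of $(\gamma,z_\perp,e_\perp)$. For this value, $\Pi D_0^{\mathsf T}b=-a$.

Suppose the parametrization is differentiable at $\omega$. Let $V=k^\perp\times\hat b^\perp$, and let $\nu$ be the orthogonal projection of $((\dot h,0),\dot b)$ onto $V$. For a linear map $X:V\to V$, define
$$J_X\dot\omega=\big(\dot a+\Pi D_0^{\mathsf T}\dot b,\ \ \dot q-D_0(\dot h,0)\big)+(\Pi\times I)X\nu,\qquad p(X)=\det J_X .$$
Direct differentiation gives $\partial_\omega\Phi_P=J_{X_P}$ and $\partial_\omega\Phi_A=J_{X_A}$, with
$$X_P=\begin{pmatrix}0&D_\perp^{\mathsf T}\\-D_\perp&0\end{pmatrix},\qquad X_A=\begin{pmatrix}\kappa I&0\\0&\kappa'I\end{pmatrix},\qquad \kappa=\frac{\xi\|b\|}{t},\quad\kappa'=\frac{\zeta t}{\|b\|}.$$

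**Claim 2:** The polynomial $p$ does not change sign on $\{X:X+X^{\mathsf T}\succeq0\}$.

For every $X$,
$$\langle(0,b),J_X\dot\omega\rangle=\langle b,\dot q\rangle+\langle a,\dot h\rangle=\ell(\dot\omega).$$
If $\ell\equiv0$, then $p\equiv0$. Otherwise, suppose that $X+X^{\mathsf T}\succ0$ and $J_X\dot\omega=0$ with $\dot\omega\ne0$. Then $\ell(\dot\omega)=0$. Pairing $J_X\dot\omega$ with $(\dot h,\dot b)$ gives
$$\langle\dot a,\dot h\rangle+\langle\dot b,\dot q\rangle+\langle X\nu,\nu\rangle=0 .$$
By Lemma 2.5, the sum of the first two terms is nonnegative. Hence $\nu=0$. But then $\dot\omega$ lies in the kernel of every $J_{X'}$, and $p\equiv0$.

So either $p\equiv0$, or $p$ has no zero on the convex set $\{X+X^{\mathsf T}\succ0\}$. The claim follows by continuity. Replacing $p$ by $-p$ if necessary, we assume $p\ge0$ on the closed cone.

**Claim 3:** The expected number of solutions of (P) in $E$ is at most the expected number of solutions of (A) in $E$, weighted by $\sqrt{2\pi}(\xi+\zeta)$.

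Choose orthonormal bases of $k^\perp$ and $\hat b^\perp$. By the Laplace and Cauchy–Binet expansions, $p(X)$ is a linear combination of the minors of $X$, including the empty minor. Let $c_{S,S'}$ be the coefficient of the principal minor indexed by a subset $S$ of the first basis and a subset $S'$ of the second. Take $X$ diagonal, equal to $\lambda$ on $S\cup S'$ and zero elsewhere. Letting $\lambda\to\infty$ shows that $c_{S,S'}\ge0$.

A minor of $X_P$ is either identically zero or, up to sign, a product of two minors of $D_\perp$. Unless it is principal, its mean is zero, as one sees by changing the sign of a suitable row or column of $D_\perp$. The principal minor indexed by $(S,S')$ vanishes unless $|S|=|S'|=j$. In that case it is the square of a $j\times j$ Gaussian determinant, which has mean $j!$. Therefore
$$\mathbb E|p(X_P)|=\sum_{|S|=|S'|}|S|!\,c_{S,S'},\qquad p(X_A)\ge\sum_{|S|=|S'|}(\xi\zeta)^{|S|}c_{S,S'}\quad(\xi,\zeta>0). \tag{3.3}$$

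Put $\varrho=\varphi(z_\perp)\varphi(e_\perp)/|\det\Lambda|$. In Lemma 2.6, the integrand for (P) is $\varrho\,\varphi(\gamma)\,\mathbb E|p(X_P)|$. The weighted integrand for (A) is
$$\varrho\int_{\zeta>\max\{0,-\gamma\}}\sqrt{2\pi}\,(\xi+\zeta)\varphi(\xi)\varphi(\zeta)\,p(X_A)\,d\zeta,\qquad \xi=\zeta+\gamma .$$
Substitute $\lambda=\xi\zeta\in(0,\infty)$. Then $d\lambda=(\xi+\zeta)\,d\zeta$ and $\sqrt{2\pi}\,\varphi(\xi)\varphi(\zeta)=\varphi(\gamma)e^{-\lambda}$. Since $\int_0^\infty\lambda^je^{-\lambda}d\lambda=j!$, the claim follows from (3.3).

**Claim 4:** Almost surely (A) has at most one solution.

For two solutions, substitution of (A) gives
$$\frac{\langle a,v'-v\rangle+\langle b,q'-q\rangle}{\|b\|}=\xi t'(1-\langle k,k'\rangle)+\zeta't'(1-\langle\hat b,\hat b'\rangle).$$
The same identity holds with the two solutions exchanged. Quasimonotonicity forces $k=k'$ and $\hat b=\hat b'$. Hence $w=w'$, and $w'^*$ is a positive multiple of $w^*$.

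By Definition 2.3, two distinct solutions would thus give uncountably many. This has probability zero, because Lemma 2.6 gives a finite expected number of zeros in each compact subset of $O$. Claims 3 and 4 prove (3.2). □

Since $\xi+\zeta\le\|e\|+\|\bar z\|$, the Cauchy–Schwarz inequality yields
$$\mathbb P(\text{(P) has a solution in }E)\le2\sqrt{\pi(n+1)\,\mathbb P(\text{(A) has a solution in }E)}. \tag{3.4}$$
This remains true when $x$ is random and $E$ depends measurably on $x$.

The next result says that an approximately quasimonotone denoiser cannot improve on (1.4). No continuity is assumed. Let $\chi=(x,z)$ have i.i.d. coordinates $\chi_i=(x_i,z_i)$ with the law $\mathsf P$ of $(X,Z)$.

**Proposition 3.3.** *Let $\tau>0$, $0<\theta<R(\tau)$ and $K>0$. There is $c>0$ such that the following holds for all large $N$. Let $E\subset\{\chi:\|z\|\le2\sqrt N\}$ be Borel, and let $u,\lambda_1,\lambda_2,\beta$ be Borel functions on $E$ with*
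$$\|u\|\le\sqrt N,\qquad 0\le\lambda_1\le\sqrt\theta,\qquad 0\le\lambda_2\le\sqrt\theta/\tau,\qquad \beta\in[0,K]^2.$$
*Suppose that $v=x+\lambda_1u$ and $p=z-\lambda_2u$ satisfy*
$$\min\{\langle p,v'-v\rangle,\langle p',v-v'\rangle\}\le N\|\beta-\beta'\|_1\quad\text{for all }\chi,\chi'\in E. \tag{3.5}$$
*Then $\mathbb P(E)\le e^{-cN}$.*

*Proof.* Otherwise there is a sequence $N\to\infty$ of such systems with $\mathbb P(E)=e^{-o(N)}$.

**Claim 1:** After shrinking $E$ and passing to a subsequence, we may assume the following. The $\lambda_i$ are constants, and the right side of (3.5) is $o(N)$ uniformly. There is $\bar u$ with $\|\bar u\|_{L^2(\mathsf P)}\le1$ such that, in $\mathbb P(\cdot\mid E)$-probability,
$$\frac1N\sum_iu_if(\chi_i)\to\int\bar uf\,d\mathsf P\quad\text{for every bounded Borel }f. \tag{3.6}$$

Choose bounded Borel functions $f_l$ that are dense in $L^2(\mathsf P)$. The list consisting of $\lambda_1,\lambda_2,\beta$ and all the numbers $N^{-1}\sum_i u_if_l(\chi_i)$ lies in a fixed compact metrizable product of intervals. Partition that space into $e^{o(N)}$ Borel sets with diameters tending to zero, and keep the most probable part of $E$. Along a subsequence, the list converges uniformly to a constant. Replacing the $\lambda_i$ by their limits changes (3.5) by $o(N)$.

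Exponentially unlikely events remain unlikely after conditioning on $E$. By Hoeffding's inequality, $N^{-1}\sum_i f(\chi_i)^2\to\int f^2d\mathsf P$ in conditional probability for bounded $f$. The Cauchy–Schwarz inequality now extends the convergence from the $f_l$ to all bounded Borel $f$. The limit is a linear functional of norm at most one on $L^2(\mathsf P)$, which gives $\bar u$.

**Claim 2:** Put $\bar v=X+\lambda_1\bar u$ and $\bar p=Z-\lambda_2\bar u$. Let $S$ be a Borel set with $\mathsf P(S)>0$ on which $Z$ and $\bar u$ are bounded. Then $\mathrm{Cov}(\bar p,\bar v\mid S)\ge0$.

Let $W$ be obtained from $\chi$ by erasing the coordinates that lie in $S$. Draw $\chi,\chi'$ conditionally independently given $W$. Call their joint law $\mathbb Q$ when we start from $\mathbb P$, and $\mathbb Q_E$ when we start from $\mathbb P(\cdot\mid E)$. Then
$$\frac{d\mathbb Q_E}{d\mathbb Q}=\frac{\mathbf 1_E(\chi)\mathbf 1_E(\chi')}{\mathbb P(E)\,\mathbb P(E\mid W)},\qquad \mathbb Q_E\big(\mathbb P(E\mid W)<\mathbb P(E)/N\big)\le\frac1N .$$
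So events of exponentially small $\mathbb Q$-probability have $\mathbb Q_E$-probability tending to zero.

For $f,f'$ bounded on $S$, write
$$\Delta f=(f(\chi_i)-f(\chi_i'))_i,\qquad [f,f']=2\mathsf P(S)\,\mathrm{Cov}(f,f'\mid S).$$
Under $\mathbb Q$ and given $\chi$, the coordinates in $S$ are resampled independently from $\mathsf P(\cdot\mid S)$, and the others are kept. Hoeffding's inequality, the bound $\|u\|^2\le N$, (3.6) and the symmetry between $\chi$ and $\chi'$ give
$$N^{-1}\langle\Delta f,\Delta f'\rangle\to[f,f'],\qquad N^{-1}\langle u-u',\Delta f\rangle\to[\bar u,f]$$
in $\mathbb Q_E$-probability. Thus $d=u-u'-\Delta\bar u$ satisfies $\langle d,\Delta f\rangle=o(N)$ for each such $f$. Consequently, in $\mathbb Q_E$-probability,
$$\langle p-p',v-v'\rangle=\langle\Delta\bar p-\lambda_2d,\ \Delta\bar v+\lambda_1d\rangle\le N[\bar p,\bar v]+o(N). \tag{3.7}$$

On the other hand, $\|v\|$ and $\|p\|$ are $O(\sqrt N)$ on $E$. Fix $\epsilon>0$. By Lemma 2.7 there is $m$ such that, for large $N$, any $m$ points of $E$ contain a pair with $\langle p-p',v-v'\rangle\ge-\epsilon N$. Apply this to $m$ conditionally independent samples given $W$. It follows that
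$$\mathbb Q_E\big(\langle p-p',v-v'\rangle\ge-\epsilon N\big)\ge m^{-2}.$$
With (3.7), this gives $[\bar p,\bar v]\ge-\epsilon$. The claim follows.

**Claim 3:** $R(\tau)\le\theta$.

The support of the law of $(\bar v,\bar p)$ is a monotone subset of $\mathbb R^2$. Indeed, suppose two of its points violate monotonicity. Since $\mathsf P$ has no atoms, the preimages of small neighbourhoods of these points contain sets of equal positive measure on which $Z$ and $\bar u$ are bounded. Their union contradicts Claim 2.

Extend the support to a maximal monotone operator $B$. Put $f=(I+\tau B)^{-1}$ and $k=f(X+\tau Z)-X$. Then $Z-k/\tau\in B(X+k)$ and $\bar p\in B\bar v$, so
$$(\tau\lambda_2\bar u-k)(k-\lambda_1\bar u)\ge0\quad\text{almost surely}.$$
Hence $|k|\le\sqrt\theta\,|\bar u|$. As $f$ is nonexpansive, $R(\tau)\le\mathbb Ek^2\le\theta$. This contradicts the hypothesis. □

*Proof of Theorem 3.1.* For part 1) we may assume $\theta>0$. By Lemma 2.8 we may increase $\theta$ and choose $\tau$ so that
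$$\alpha\tau^2-\sigma^2<\theta<R(\tau). \tag{3.8}$$
Below, $N$ is large, and $c>0$ may decrease from line to line. Neither depends on the model.

**Claim 1:** Let $G$ be admissible and let $s>0$ satisfy $\sigma\le s/\sqrt N\le\sigma+1$. The probability that (P) has a solution in $G$ with $\|h\|^2<\theta N$ is at most $e^{-cN}$.

By (3.4), it suffices to prove this for (A). By (3.8), outside an event of exponentially small probability,
$$\|e\|^2\le N(\theta+\sigma^2)/\tau^2,\qquad |z_0|\le\sqrt N,\qquad\|z\|\le2\sqrt N.$$
Fix $e$ and $z_0$ satisfying these bounds. Let $E$ be the set of $(x,z)$ with $\|z\|\le2\sqrt N$ for which (A) has exactly one solution, and that solution has $\|h\|^2<\theta N$. On $E$ define
$$u=\frac{\sqrt N\,h}{\|h\|},\quad\lambda_1=\frac{\|h\|}{\sqrt N},\quad\lambda_2=\frac{\xi\|h\|}{t\sqrt N},\quad\beta=\frac{(t\|e\|,\ t\zeta)}N,$$
with $u=0$ if $h=0$. Then $v=x+\lambda_1u$ and $p=a/\|b\|=z-\lambda_2u$. Since $\|h\|/t\le\sqrt{\theta/(\theta+\sigma^2)}$ and $\xi\le\|e\|$, we have $\lambda_2\le\sqrt\theta/\tau$. The vector $\beta$ is bounded in terms of $\theta,\sigma,\tau$.

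The solutions for different points of $E$ all lie in the same set $G$. For two of them,
$$\langle\hat b,q'-q\rangle=(t'-t)\xi+t\zeta-t'\zeta'\langle\hat b,\hat b'\rangle\ge-N\|\beta-\beta'\|_1 .$$
Thus (2.1) implies (3.5), and Proposition 3.3 proves the claim.

**Claim 2:** Let $\mathcal S$ be the event in (3.1), and let $C_0$ be the solution set of $\mathrm{VI}(T,C)$. Then $\mathbb P(\mathcal S,\ C_0\cap L=\emptyset)\le e^{-cN}$.

Put $s_j=\sigma\sqrt N+1/j$, $y_j=Dx+s_j\eta$ and $\delta_j=j^{-1/2}$. Define
$$L_j=\{(v,q):\|Dv-y_j-q\|\le\delta_j\},\qquad U=\{(v,q):\|v-x\|^2\le\theta N\}.$$
Fix an outcome in the event of the claim, and a solution $\bar w$ of $\mathrm{VI}(T,C\cap L)$. For large $j$ we have $L\subset\mathrm{int}\,L_j$. By Lemma 2.2, $\mathrm{VI}(T,C\cap L_j\cap U)$ has a solution $w_j$. The sequence $(w_j)$ is bounded, and every cluster point $w$ solves $\mathrm{VI}(T,C\cap L\cap U)$.

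The segment from $\bar w$ to $w$ consists of solutions of this last problem. Its points other than $w$ lie in $\mathrm{int}\,U$, so they solve $\mathrm{VI}(T,C\cap L)$. By closedness $w$ does too, and hence $w\in\mathrm{int}\,U$.

It follows that, for large $j$, the point $w_j=(v_j,q_j)$ lies in $\mathrm{int}\,U$ and solves $\mathrm{VI}(T,C\cap L_j)$. Since $C$ meets $\mathrm{int}\,L_j$, the sum rule for normal cones gives $(a,b)\in(T+N_C)w_j$ with $a=-D^{\mathsf T}b$ and
$$b=0\qquad\text{or}\qquad Dv_j-y_j=q_j+\delta_j\hat b .$$
If $b=0$, then $w_j\in C_0$. This happens only finitely often, because $C_0$ is closed and misses $L$. So, for all large $j$, (P) with $s=s_j$ has a solution in $G_{\delta_j}$ with $\|h\|^2<\theta N$. Lemma 2.4, Claim 1 and Fatou's lemma prove the claim.

**Claim 3:** Inequality (3.1) holds.

It remains to treat the event $\mathcal S\cap\{C_0\cap L\ne\emptyset\}$. The set $C_0$ is deterministic, closed and convex, and the points of $C_0\cap L$ solve $\mathrm{VI}(T,C\cap L)$. Consider the model $(I,C_0)$. Its solution is the point of least norm in $C_0\cap L$, so the event in (3.1) also occurs for this model.

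The problem $\mathrm{VI}(I,C_0)$ has a single solution $w_0=(v_0,q_0)$. Claim 2, applied to $(I,C_0)$, covers the case $w_0\notin L$. If $w_0\in L$, then $\|v_0-x\|^2<\theta N$. Now $v_0$ is deterministic and $\theta<R(\tau)\le\mathrm{Var}\,X$. Projecting $v_0$ onto $[-1,1]^N$ and using Hoeffding's inequality bounds this probability by $e^{-cN}$. Part 1) is proved.

**Claim 4:** Part 2) holds.

Choose $\tau>\tau_*$ with $\theta_1:=\alpha\tau^2-\sigma^2<\theta$. Then $R(\tau)<\theta_1$. Take $f$ from Lemma 2.8 and put $f_1=(1-2\epsilon)f+\epsilon I+\beta$. For small $\epsilon>0$ and a suitable constant $\beta$,
$$\mathbb E(f_1(Y)-X)^2=\theta_1,\qquad \nu:=\mathbb E[Zf_1(Y)]/\tau<\alpha .$$
Indeed, for $\beta=0$ and small $\epsilon$, the risk is below $\theta_1$ and $\nu<\alpha$. Changing $\beta$ leaves $\nu$ fixed and makes the risk arbitrarily large. The slopes of $f_1$ lie in $[\epsilon,1-\epsilon]$. Therefore $\phi'=(\alpha-\nu)(f_1^{-1}-I)$ is Lipschitz and strongly monotone.

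Apply Theorem 3.2 to the set $G_0$ of this model, with $s=\max\{\sigma\sqrt N,1\}$. Since $b=q$, a solution of (A) has $\hat b=e/\|e\|$ and $\|b\|=t(\|e\|-\zeta)$. So $h$ is the minimizer of
$$\Psi(h)=N\sum_i\phi(x_i+h_i)+\tfrac12\big(\|e\|\,\|\bar h\|-\langle\bar z,\bar h\rangle\big)_+^2,$$
which is strongly convex with modulus of order $N$.

Let $h^0_i=f_1(x_i+\tau z_i)-x_i$. Then $\phi'(x_i+h_i^0)=(\alpha-\nu)(\tau z_i-h_i^0)$. By Bernstein's inequality,
$$\frac{\|h^0\|^2}{N}\to\theta_1,\qquad\frac{\|e\|}{\|\bar h^0\|}\to\frac1\tau,\qquad\frac{\|e\|\,\|\bar h^0\|-\langle\bar z,\bar h^0\rangle}N\to\tau(\alpha-\nu),$$
with exponentially small probability for each fixed deviation. In the same sense, $\|\nabla\Psi(h^0)\|=o(N^{3/2})$, and hence $\|h-h^0\|=o(\sqrt N)$.

Almost surely, the minimizer for the data $Dx+s\eta$ has nonzero residual, so it solves (P). By (3.4), its squared error divided by $N$ tends to $\theta_1$ in probability. If $\sigma=0$, removing the added noise $\eta$ moves the minimizer by $O(\|D^{\mathsf T}\eta\|/N)$, which is bounded in probability. □

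**Corollary 3.4.** *Let $\theta,c,N,M$ be as in Theorem 3.1(1). Fix a closed convex set $C$ and locally Lipschitz monotone maps $T_1,\dots,T_r$ on $\mathbb R^n$, with $T_r$ strongly monotone. Put $S_0=C\cap L$, and let $S_i$ be the solution set of $\mathrm{VI}(T_i,S_{i-1})$. The probability that $S_r$ contains a point $(v,q)$ with $\|v-x\|^2<\theta N$ is at most $e^{-cN}$, for every depth $r$.*

*Proof.* We show by induction on $i$ that the bound holds for the solution of $\mathrm{VI}(B,S_i)$, for every locally Lipschitz strongly monotone $B$. For $i=0$ this is (3.1).

Suppose $S_i\ne\emptyset$, and let $w_j$ solve $\mathrm{VI}(B+jT_i,S_{i-1})$. For $w\in S_i$, monotonicity of $T_i$ gives $\langle Bw_j,w-w_j\rangle\ge0$. Hence $(w_j)$ is bounded. Its cluster points lie in $S_i$ and solve $\mathrm{VI}(B,S_i)$, so the sequence converges to that solution. Fatou's lemma completes the induction. □

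**Remark 3.5.**

1) Theorem 3.1 needs no bounded width condition, and it allows data terms other than least squares. On the other hand, [11] allows unbounded signals and infinite penalties that we do not treat.
2) The constant $c$ comes from a compactness argument and is not explicit.
3) The proof uses the independence of the signal entries. We claim nothing for other signal laws, or for operators adapted to $D$ or $y$ in ways other than (1.3).

## 4. Application in compressed sensing in signal processing

Let $0<\rho<1$. Suppose each entry of $x$ is zero with probability $1-\rho$, and otherwise has an even density $p_1$ on $[-1,1]$. The threshold of $\ell_1$ minimization [5, 6] is
$$\alpha_1(\rho)=\inf_{r\ge0}\big\{\rho(1+r^2)+2(1-\rho)\,\mathbb E(Z-r)_+^2\big\}.$$

**Theorem 4.1.** *For these signals, $R(\tau)/\tau^2\to\alpha_1(\rho)$ as $\tau\downarrow0$. Consequently:*

1) *If $\sigma=0$, then $\mathcal E_*>0$ exactly when $\alpha<\alpha_1(\rho)$. In that range, for any sequence of models with $M\le\alpha N$, the probability of $\mathrm{Sol}(T,C)=\{x\}$ is exponentially small.*
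2) *If $\alpha>\alpha_1(\rho)$, then $\mathcal E_*/\sigma^2\to\alpha_1(\rho)/(\alpha-\alpha_1(\rho))$ as $\sigma\downarrow0$.*

*Proof.* Soft thresholding at level $r\tau$ and dominated convergence give $\limsup R(\tau)/\tau^2\le\alpha_1(\rho)$.

For the converse, let $f$ be optimal in (1.4). The function $g(r)=(r-f(r))/\tau$ is nondecreasing, and $R(\tau)/\tau^2=\mathbb E(Z-g(Y))^2$. Put $r_\pm=\max\{\pm g(\pm\sqrt\tau),0\}$.

Conditionally on $X=0$, we have $-r_-\le g(Y)\le r_+$ whenever $|Z|\le\tau^{-1/2}$. The conditional risk, divided by $\tau^2$, is thus at least $\sum_\pm\mathbb E(Z-r_\pm)_+^2-o(1)$.

Now condition on $X\ne0$, and let $m=\mathbb E[Z\mid Y]$. We have
$$\mathbb E|m|\le\mathbb E\big[|Z|\,\|p_1(\cdot-\tau Z)-p_1\|_{L^1}\big]\to0,\qquad\mathbb Em^4\le3 .$$
Hence $\epsilon_\tau:=\|m\|_{L^2}\to0$. Since $\mathbb P(\pm Y\ge\sqrt\tau)\to1/2$,
$$\mathbb E(Z-g(Y))^2\ge(1-\epsilon_\tau)\big(1+\mathbb Eg(Y)^2\big)\ge(1-o(1))\Big(1+\frac{r_+^2+r_-^2}2\Big).$$
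Combining the two cases gives $\liminf R(\tau)/\tau^2\ge\alpha_1(\rho)$.

Statement 1) follows from Lemma 2.8 and Theorem 3.1. For 2), Lemma 2.8 gives $\tau_*^2\le\sigma^2/(\alpha-\alpha_1(\rho))$. Thus $\tau_*\to0$, and then $\mathcal E_*/\tau_*^2\to\alpha_1(\rho)$. Since $\sigma^2=\alpha\tau_*^2-\mathcal E_*$, the limit follows. □

The limit in 2) is the minimax noise sensitivity of the LASSO [22]. The lower bound also holds for signals with exactly $m$ nonzero entries at random positions, where $m/N\to\rho$. Indeed, this amounts to conditioning on an event of probability $e^{-o(N)}$.

We return to [1]. The algorithm there aims at the solution of $\mathrm{VI}(A-\gamma h,\Gamma)$, in the notation of that paper, where $A-\gamma h$ is Lipschitz and strongly monotone. Suppose that the data enter by translating the second equilibrium set, as in its experiment, and that the other ingredients are fixed in advance. Then
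$$\Gamma=\{v\in C_1:Dv-y\in Q\},$$
where the closed convex set $C_1$ collects the equilibrium, fixed point and hierarchical constraints. This is a model with $C=C_1\times Q$. No choice of bifunctions, nonexpansive mappings or strict pseudocontractions therefore lowers the asymptotic error below $\mathcal E_*$. At the ratio $M/N=1/2$ used in [1], exact noiseless recovery is impossible for large $N$ once $\rho$ exceeds the root of $\alpha_1(\rho)=1/2$, which is about $0.193$.

## 5. Examples

**Example 5.1.** *Nonconvex models.* Let $f_1\ge0$ be a finite convex function. Let $f_2$ be concave, bounded below by a positive constant on $C$, and have a locally Lipschitz gradient. Put $r=f_1/f_2$ on $C$, and extend $r$ by composing with the projection onto $C$. Define
$$Tw=\partial f_1(w)-r(w)\nabla f_2(w).$$
For $w\in C$, this is the subdifferential at $w$ of the convex function $f_1-r(w)f_2$, which vanishes at $w$. So $\langle w^*,w'-w\rangle\ge0$ implies $r(w')\ge r(w)$, and this in turn implies $\langle w'^*,w-w'\rangle\le0$. Hence $(T,C)$ is a model, and Theorem 3.1 covers the minimization of the generally nonconvex ratio $f_1/f_2$.

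**Example 5.2.** *Pseudomonotonicity cannot be weakened to quasimonotonicity.* Let $\sigma=0$ and $M<N$. Let $\Sigma$ be the set of vectors with fewer than $M$ nonzero entries, and fix $a_0\ne0$. Put
$$T(v,q)=(\mathrm{dist}(v,\Sigma)\,a_0,\ 0),\qquad C=\mathbb R^N\times\{0\}.$$
This map is Lipschitz and quasimonotone. Almost surely $a_0\notin\mathrm{range}\,D^{\mathsf T}$, so the solutions are exactly the $v\in\Sigma$ with $Dv=y$.

Suppose $x\in\Sigma$, and consider a set of $M-1$ columns of $D$. Almost surely they are independent, and their span contains $Dx$ only if they include the support of $x$. Thus $x$ is the only solution. For the signals of Section 4, exact recovery therefore holds with probability tending to one whenever $M/N\to\alpha\in(\rho,1)$. This includes the range $\rho<\alpha<\alpha_1(\rho)$ that Theorem 4.1 excludes for pseudomonotone models. The recovered point has multiplier $b=0$, so there is no conflict with Theorem 3.2.

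## 6. Conclusions

For Gaussian measurements of bounded i.i.d. signals, the pseudomonotone split models (1.3) have the same optimal asymptotic error as least squares with a separable convex penalty. Monotone hierarchies of any depth obey the same bound. To pass the $\ell_1$ threshold on the sparse signals of Section 4, a model must leave this class, for instance by adapting its operator to the data or by giving up pseudomonotonicity. We do not know whether the Lipschitz assumption on $F$ can be reduced to continuity.
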